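# A short proof of the improvement theorem for ordered scale parameters under doubly type-II censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bajpai and Patra showed that a scale equivariant estimator of either of two ordered exponential scale parameters, based on doubly type-II censored samples, is improved by a Stein-type truncation under a general bowl-shaped loss. We prove this without conditional distributions, conditional risks or their minimizers. The risk difference is written as one integral whose integrand has a constant sign. The argument gives all five of their truncation theorems and does not use convexity. It also shows that the side conditions in their corollaries on the best affine equivariant estimator can be dropped.

**Keywords:** Doubly type-II censoring, Ordered scale parameters, Bowl-shaped loss, Stein-type estimator, Inadmissibility.

## 1. Introduction

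A life test is doubly type-II censored when fixed numbers of the earliest and the latest failure times go unrecorded. For shifted exponential lifetimes, the natural estimator of scale from such data is the best affine equivariant estimator (BAEE), and one asks whether it can be beaten.

Stein [15] introduced improvement by truncation for a normal variance, and Brown [4] treated bowl-shaped losses. Brewster [2] studied such losses for the exponential scale. Elfessi [5] and Madi [12] improved on the BAEE for one doubly censored sample. Patra, Kumar and Petropoulos [14] considered two complete samples with ordered scales, and Bajpai and Patra [1] considered two doubly censored samples. The main result of [1] is that truncation improves every equivariant estimator in the classes considered there. It appears as Theorems 2.1, 2.3 and 2.5 for the smaller scale and Theorems 3.1 and 3.3 for the larger.

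Two methods of proof are in use. That of Brewster and Zidek [3] conditions on an invariant statistic, bounds the minimizer of the conditional risk over the parameter space, and appeals to the shape of that risk. It is followed in [1] and, for convex losses, by Garg and Misra [6] and Mondal [13]. The integral expression of risk difference of Kubokawa [11], used also in [7, 10], avoids conditioning. It compares the BAEE with an estimator given by a monotone function of an invariant statistic, whereas the truncation theorem starts from an arbitrary measurable function.

Like Kubokawa, we write the difference of two losses as an integral, but we integrate over the value of the estimator. The sets that then appear are dilates of one set, and the monotonicity we need can be read from the joint density. The ingredients are classical. Comparing risks through distribution functions is familiar from stochastic domination (Hwang [8]), and subtracting the value of a monotone factor at a sign change is the device of Karlin and Rubin [9]. What we contribute is their combination with the dilation.

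We now fix the model. For $i=1,2$, take independent samples of size $n_i$ from the densities $\sigma_i^{-1}e^{-(x-\mu_i)/\sigma_i}$, $x>\mu_i$. The parameter $\theta=(\mu_1,\mu_2,\sigma_1,\sigma_2)$ satisfies $\mu_i\in\mathbb R$ and $0<\sigma_1\le\sigma_2$. We observe the order statistics $X_{i(a_i)}\le\dots\le X_{i(b_i)}$, where $1\le a_i<b_i\le n_i$. Put
$$m_i=b_i-a_i,\qquad m=m_1+m_2,\qquad k_i=n_i-a_i+1,\qquad \eta=\sigma_1/\sigma_2,$$
$$X_i=X_{i(a_i)},\qquad V_i=\sum_{j=a_i+1}^{b_i}(n_i-j+1)\big(X_{i(j)}-X_{i(j-1)}\big).$$
By the independence of exponential spacings (see [5]), the statistics $X_1,X_2,V_1,V_2$ are independent and $V_i/\sigma_i\sim Gamma(m_i,1)$. The variable $(X_i-\mu_i)/\sigma_i$ has density
$$e^{-k_ix}p_i(x),\qquad p_i(x)=\frac{n_i!}{(a_i-1)!\,(n_i-a_i)!}\,(1-e^{-x})^{a_i-1}\,\mathbf 1(x>0). \tag{1.1}$$
We use only that $p_i$ is nondecreasing on $\mathbb R$ and positive on $(0,\infty)$.

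An estimator $\delta$ of $\sigma_i$ has risk $R(\theta,\delta)=E_\theta L(\delta/\sigma_i)$. The assumptions on the loss are those of [1], in the following form.

1. $L(1)=0$, $L\not\equiv0$, and $L$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$.
2. $L$ is locally absolutely continuous, as every differentiable bowl-shaped function is. The risks and the expectations involving $L'$ that occur are finite.

Let $\gamma_N>0$ solve $EL'(\gamma_NU)=0$ for $U\sim Gamma(N+1,1)$. As in [1], such a solution is assumed to exist whenever it appears in a statement. Equivalently,
$$\int_0^\infty L'(y)\,q_N(y)\,dy=0,\qquad\text{where } q_N(y)=y^Ne^{-y/\gamma_N}. \tag{1.2}$$
The BAEE of $\sigma_i$ is $\delta_{0i}=c_{0i}V_i$ with $c_{0i}=\gamma_{m_i}$.

**Example 1.1.** The quadratic loss $(t-1)^2$ has $\gamma_N=1/(N+1)$. The entropy loss $t-\ln t-1$ has $\gamma_N=1/N$. The symmetric loss $t+1/t-2$ has $\gamma_N=1/\sqrt{N(N-1)}$ for $N\ge2$.

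Call a function $\delta$ *homogeneous* if $\delta(yw)=y\delta(w)$ for all $y>0$. The following identity is our only tool for the truncation theorems.

**Lemma 1.1.** *Let $W$ have Lebesgue density $f$ on a cone in $\mathbb R^d$, and let $\delta_1\le\delta_2$ be positive, measurable, homogeneous functions on that cone. Put*
$$B=\{w:\delta_1(w)<1<\delta_2(w)\},\qquad H(y)=\frac{y^d}{q_N(y)}\int_Bf(yw)\,dw .$$
*Then*
$$EL(\delta_2(W))-EL(\delta_1(W))=\int_0^\infty L'(y)\,\{H(y)-H(1)\}\,q_N(y)\,dy. \tag{1.3}$$

**Proof.** By homogeneity, $\{w:\delta_1(w)<y<\delta_2(w)\}=yB$. Hence
$$L(\delta_2(W))-L(\delta_1(W))=\int_0^\infty L'(y)\,\mathbf 1(W\in yB)\,dy .$$
Also $P(W\in yB)=H(y)q_N(y)$, so $H$ is finite. Take expectations and subtract $H(1)$ times (1.2). Fubini's theorem applies because $\int_s^t|L'|\le L(s)+L(t)$ for $s\le t$. ∎

Since $L'\le0$ on $(0,1)$ and $L'\ge0$ on $(1,\infty)$, the integrand in (1.3) is nonnegative if $H$ is nondecreasing, and nonpositive if $H$ is nonincreasing.

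Section 2 proves the main theorem, for $\sigma_1$, and Section 3 treats $\sigma_2$. Each ends with the corresponding class of improved estimators from [1]. Section 4 covers other sampling schemes, and Section 5 concludes.

## 2. Improved estimation of $\sigma_1$

For $J\subseteq\{1,2\}$, consider the class
$$\mathcal C_J=\Big\{\phi\big(V_2/V_1,\ (X_j/V_1)_{j\in J}\big)V_1:\ \phi\text{ positive and measurable}\Big\}.$$
Its members are the positive homogeneous functions of $(V_1,V_2,(X_j)_{j\in J})$. Put
$$N=m+|J|,\qquad S=V_1+V_2+\sum_{j\in J}k_jX_j .$$
The cases $J=\emptyset$, $\{1\}$ and $\{1,2\}$ of the next result are Theorems 2.1, 2.3 and 2.5 of [1], whose constants $\beta,\beta_1,\beta_2$ are $\gamma_m,\gamma_{m+1},\gamma_{m+2}$.

**Theorem 2.1.** *For $\delta\in\mathcal C_J$, define*
$$\delta^*=\begin{cases}\min\{\delta,\gamma_NS\},&\text{if }X_j>0\text{ for all }j\in J,\\ \delta,&\text{otherwise.}\end{cases}$$
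*Then $R(\theta,\delta^*)\le R(\theta,\delta)$ for every $\theta$.*

*If $P_\theta(\delta^*\ne\delta)>0$ for some $\theta$, then $\delta^*$ dominates $\delta$. More precisely, the inequality is then strict whenever $\mu_j\le0$ for all $j\in J$, and it is strict at every $\theta$ if $L$ is strictly increasing on $[1,\infty)$.*

**Proof.** Write $\eta_j=\sigma_1/\sigma_j\le1$ and $\rho_j=\mu_j/\sigma_j$. The vector $W=(V_1,V_2,(X_j)_{j\in J})/\sigma_1$ has dimension $d=2+|J|$ and density
$$f(w)=K\,v_1^{m_1-1}v_2^{m_2-1}\,e^{-S_\eta(w)}\prod_{j\in J}p_j(\eta_jx_j-\rho_j),$$
where $K>0$ is a constant and $S_\eta(w)=v_1+\eta_2v_2+\sum_{j\in J}\eta_jk_jx_j$. Apply Lemma 1.1 to $\delta^*\le\delta$. Here
$$B=\{w\in(0,\infty)^d:\ \gamma_NS(w)<1<\delta(w)\}.$$
Since $d+m-2=N$, the powers of $y$ cancel, and
$$H(y)=K\int_Bv_1^{m_1-1}v_2^{m_2-1}\;e^{\,y\{1/\gamma_N-S_\eta(w)\}}\prod_{j\in J}p_j(y\eta_jx_j-\rho_j)\,dw. \tag{2.1}$$
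On $B$ we have $x_j>0$ and $S_\eta\le S<1/\gamma_N$. So every factor in (2.1) is nondecreasing in $y$, and (1.3) gives $R(\theta,\delta)\ge R(\theta,\delta^*)$.

For strictness, note that $\{\delta^*\ne\delta\}$ is the union of the sets $yB$ over rational $y>0$. If it has positive probability for some $\theta$, then $B$ has positive Lebesgue measure. When all $\rho_j\le0$, the factors $p_j$ in (2.1) are positive, so $H$ is strictly increasing and (1.3) is positive. For arbitrary $\theta$, the integrand in (2.1) increases to infinity with $y$, so $H(y)>H(1)$ for all large $y$. This makes (1.3) positive if $L$ is strictly increasing on $[1,\infty)$. ∎

**Corollary 2.2.** *For each $J$, the truncation of $\delta_{01}$ in Theorem 2.1 dominates $\delta_{01}$.*

**Proof.** We first show that
$$\gamma_N<\gamma_M\qquad\text{whenever }N>M. \tag{2.2}$$
Otherwise $r=q_N/q_M$ is strictly increasing, so $\int_0^\infty L'(y)\{r(y)-r(1)\}q_M(y)\,dy>0$. But this integral vanishes, by (1.2) for $N$ and for $M$.

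Thus $\gamma_N<c_{01}$, and $\gamma_NS<c_{01}V_1$ on a nonempty open subset of the positive orthant. That set has positive probability when $\mu_1=\mu_2=0$. ∎

In particular, the provisos $\beta\le c_{01}$, $\beta_1<c_{01}$ and $\beta_2<c_{01}$ in Corollaries 2.2, 2.4 and 2.6 of [1] always hold.

**Remark 2.1.** For $J=\{1\}$, the proof in [1] introduces the minimizer $c_{\rho,\eta}$ of the conditional risk, where $\rho=\mu_1/\sigma_1$. It distinguishes the signs of $\rho$ and makes three comparisons,
$$c_{\rho,\eta}\le c_{0,\eta}\le c_{0,1}\le\gamma_{m+1}S/V_1 .$$
It then needs the conditional risk to increase to the right of its minimizer. This last property is automatic for convex losses. For bowl-shaped losses it is usually deduced from a monotone likelihood ratio in scale, that is, from monotonicity of $tg'(t)/g(t)$ for the conditional density $g$.

That condition can fail under left censoring. For $\rho<0$ one has $g(t)\propto t^me^{-st}(1-e^{\rho-zt})^{a_1-1}$, with $s,z>0$ free of $\rho$, and
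$$\frac{tg'(t)}{g(t)}=m-st+\frac{(a_1-1)zt}{e^{zt-\rho}-1}.$$
If $a_1>1$ and $\rho$ is close to $0$, this function first increases and later tends to $-\infty$. Formula (2.1) replaces the three comparisons and requires no information about the shape of a conditional risk.

### 2.1. Improved estimators of $\sigma_1$ for special loss functions

Combine Example 1.1 with Corollary 2.2. When $X_j>0$ for all $j\in J$, the improved estimators for the quadratic, entropy and symmetric losses are, respectively,
$$\min\Big\{\frac{V_1}{m_1+1},\frac{S}{N+1}\Big\},\qquad \min\Big\{\frac{V_1}{m_1},\frac SN\Big\},\qquad \min\Big\{\frac{V_1}{\sqrt{m_1(m_1-1)}},\frac{S}{\sqrt{N(N-1)}}\Big\}.$$
Otherwise they equal the BAEE. The last one requires $m_1\ge2$.

### 2.2. Class of improved estimators of $\sigma_1$

Theorem 2.7 of [1] is stated there without proof, and we include one for completeness. The argument is Kubokawa's [11], arranged so that $\phi$ need not be continuous. The limit condition below is printed at $u\to0$ in [1]; the intended limit, used in the proof of their Theorem 2.11, is at $u\to\infty$.

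Let $F_i$ be the distribution function of $G_i\sim Gamma(m_i,1)$, and let $\bar F_i=1-F_i$. A change of variable gives
$$\frac{F_i(\lambda x)}{F_i(x)}=\lambda^{m_i}E\big[e^{(1-\lambda)G_i}\mid G_i<x\big],\qquad \frac{\bar F_i(\lambda x)}{\bar F_i(x)}=\lambda^{m_i}E\big[e^{(1-\lambda)G_i}\mid G_i>x\big]. \tag{2.3}$$
Both conditional laws increase stochastically with $x$. So the first ratio is nondecreasing in $x$ if $0<\lambda\le1$, and the second is nonincreasing if $\lambda\ge1$.

**Theorem 2.3.** *Let $T=V_1/\sigma_1$ and $Z=V_2/V_1$. Suppose that $\phi>0$ is nondecreasing, that $\lim_{u\to\infty}\phi(u)=c_{01}$, and that*
$$E\big[L'(\phi(u)T)\,T\,F_2(uT)\big]\ge0\qquad\text{for all }u>0 .$$
*Then $R(\theta,\phi(Z)V_1)\le R(\theta,\delta_{01})$ for every $\theta$.*

**Proof.** By Fubini's theorem,
$$R(\theta,\delta_{01})-R(\theta,\phi(Z)V_1)=\int_0^{c_{01}}E\big[L'(cT)\,T\,\mathbf 1(\phi(Z)<c)\big]\,dc .$$
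The event $\{\phi(Z)<c\}$ is the increasing union of the events $\{Z\le u\}$ with $\phi(u)<c$. By dominated convergence, it suffices to show that $E[L'(cT)T\,\mathbf 1(Z\le u)]\ge0$ when $s=\phi(u)<c$.

Since $P(Z\le u\mid T)=F_2(\eta uT)$, this expectation is a positive multiple of $\int_0^\infty L'qh$, where
$$q(y)=y^{m_1}e^{-y/s}F_2(uy/s),\qquad h(y)=e^{y(1/s-1/c)}\,\frac{F_2(\eta uy/c)}{F_2(uy/s)} .$$
The hypothesis says that $\int L'q\ge0$, and $h$ is nondecreasing by (2.3). Hence $\int L'qh\ge h(1)\int L'q\ge0$. ∎

## 3. Improved estimation of $\sigma_2$

The two parts of the next result are Theorems 3.1 and 3.3 of [1].

**Theorem 3.1.** *Let $\phi$ be positive and measurable, and consider either of the following pairs of estimators of $\sigma_2$.*

*(i) $\delta=\phi(V_1/V_2)V_2$ and $\delta^*=\max\{\delta,\gamma_m(V_1+V_2)\}$.*

*(ii) $\delta=\phi(X_2/V_2)V_2$, with $\delta^*=\min\{\delta,\gamma_{m_2+1}(V_2+k_2X_2)\}$ if $X_2>0$ and $\delta^*=\delta$ otherwise.*

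*Then $R(\theta,\delta^*)\le R(\theta,\delta)$ for every $\theta$. If $P_\theta(\delta^*\ne\delta)>0$ for some $\theta$, the inequality is strict at every $\theta$ in case (i). In case (ii) it is then strict when $\mu_2\le0$, and at every $\theta$ if $L$ is strictly increasing on $[1,\infty)$.*

**Proof.** (i) Apply Lemma 1.1 to $\delta\le\delta^*$, with $W=(V_1,V_2)/\sigma_2$ and $N=m$. Then $B=\{\delta<1<\gamma_m(v_1+v_2)\}$ and, for a constant $K>0$,
$$H(y)=K\int_Bv_1^{m_1-1}v_2^{m_2-1}\,e^{\,y(1/\gamma_m-v_1/\eta-v_2)}\,dv_1\,dv_2 .$$
On $B$ we have $v_1/\eta+v_2\ge v_1+v_2>1/\gamma_m$. So $H$ is nonincreasing, and it is strictly decreasing if $B$ has positive measure.

(ii) Apply Lemma 1.1 to $\delta^*\le\delta$, with $W=(V_2,X_2)/\sigma_2$ and $N=m_2+1$. Then $B=\{(v,x)\in(0,\infty)^2:\gamma_N(v+k_2x)<1<\delta\}$ and, for a constant $K>0$,
$$H(y)=K\int_Bv^{m_2-1}\,e^{\,y(1/\gamma_N-v-k_2x)}\,p_2(yx-\mu_2/\sigma_2)\,dv\,dx .$$
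Every factor is nondecreasing in $y$.

In both cases (1.3) gives the inequality, and strictness follows as in the last paragraph of the proof of Theorem 2.1. ∎

**Corollary 3.2.** *Both truncations of $\delta_{02}$ in Theorem 3.1 dominate $\delta_{02}$.*

**Proof.** The first differs from $\delta_{02}$ when $V_1/V_2$ is large. By (2.2), the second differs from it when $X_2/V_2$ is small and positive. Both events have positive probability when $\mu_2=0$. ∎

The proviso $\gamma_m\ge c_{02}$ in Corollary 3.2 of [1] is therefore unnecessary. By (2.2), it is in fact never satisfied.

### 3.1. A class of improved estimators of $\sigma_2$

The counterpart of Theorem 2.3 is Theorem 3.6 of [1].

**Theorem 3.3.** *Let $T=V_2/\sigma_2$ and $Z=V_1/V_2$. Suppose that $\phi$ is nondecreasing, that $\lim_{u\to0}\phi(u)=c_{02}$, and that*
$$E\big[L'(\phi(u)T)\,T\,\bar F_1(uT)\big]\le0\qquad\text{for all }u>0 .$$
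*Then $R(\theta,\phi(Z)V_2)\le R(\theta,\delta_{02})$ for every $\theta$.*

**Proof.** We have
$$R(\theta,\phi(Z)V_2)-R(\theta,\delta_{02})=\int_{c_{02}}^\infty E\big[L'(cT)\,T\,\mathbf 1(\phi(Z)>c)\big]\,dc .$$
As in Theorem 2.3, it suffices to show that $E[L'(cT)T\,\mathbf 1(Z\ge u)]\le0$ when $s=\phi(u)>c$. This expectation is a positive multiple of $\int_0^\infty L'qh$, where
$$q(y)=y^{m_2}e^{-y/s}\bar F_1(uy/s),\qquad h(y)=e^{y(1/s-1/c)}\,\frac{\bar F_1\big(uy/(\eta c)\big)}{\bar F_1(uy/s)} .$$
Now $h$ is nonincreasing by (2.3), so $\int L'qh\le h(1)\int L'q\le0$. ∎

## 4. Special sampling schemes

The proofs use only the independence of the four statistics, the gamma laws of the $V_i$, and the form $e^{-k_ix}p_i(x)$ of the density in (1.1). They therefore cover the other schemes discussed in [1], in each of which $p_i$ is constant on $(0,\infty)$.

For complete, type-II censored or progressively type-II censored samples with $r_i\ge2$ observed failures among $n_i$ units, take $m_i=r_i-1$ and $k_i=n_i$. For $r_i\ge2$ upper record values, take $m_i=r_i-1$ and $k_i=1$.

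## 5. Conclusions

The five truncation theorems of [1] follow from one observation. The probability that $y\sigma_i$ lies between an estimator and its truncation equals $y^Ne^{-y/\gamma_N}$ times a monotone function of $y$. The equation defining $\gamma_N$ then fixes the sign of the risk difference for every bowl-shaped loss. We have not revisited the results of [1] that require particular or convex losses, namely the generalized Bayes, Maruyama-type, Strawderman-type and double shrinkage estimators.
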